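# Minimax-Optimal Predictive Order Determination with Finite-Sample Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Wang, Liu and Zou (2026) estimate the number of derived features needed for prediction by sequential tests of held-out risk. Their guarantees are asymptotic, treat the predictiveness gap as fixed, and require a learner that converges faster than $n^{-1/4}$. We replace the held-out risk by a calibrated quadratic form and bound both over- and underestimation in finite samples. Consider a model with $d^*$ unknown indices among $p$ predictors and an unknown link of smoothness $s\ge d^*/4$. We show that the smallest gap at which the order can be recovered is, up to constants,
$$\left\{\frac{p\log(en/p)}{n^2}\right\}^{2s/(4s+d^*)}+\frac{p\log(en/p)}{n},\qquad d^*<p\le n .$$
The upper bound allows heteroscedastic noise and needs neither a design density nor an eigenvalue gap. For $s\ge d^*/2$, it is attained without knowing $s$. The lower bound holds even for a known Gaussian design.

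## 1 Introduction

A response $Y$ often depends on predictors $X\in\mathbb R^p$ only through a few derived features. How hard it is to find their number $d^*$ depends on how much prediction suffers when one feature fewer is allowed. This paper determines how small that loss can be while $d^*$ remains recoverable from $n$ observations.

### 1.1 Motivating examples

*Example 1 (Multi-index regression).* Suppose $\mathbb E(Y\mid X)=g(B^\top X)$, where the matrix $B$ and the link $g$ are both unknown. The order $d^*$ is the least possible number of columns of $B$ (Cook and Li, 2002).

*Example 2 (Learned representations).* Suppose the mean of $Y$ is a function of a latent vector $R\in\mathbb R^{d^*}$. A map $\widehat\varphi$, fitted on separate data, recovers $R$ approximately from $X$. Factor regression with principal components has this form.

*Example 3 (Distributional targets).* Replacing a real response by the function $t\mapsto1\{Y\le t\}$, or a class label by its indicator vector, turns a conditional law into a conditional mean. The order in Example 1 then becomes the dimension of the central subspace. This is the order targeted by the log-likelihood and cross-entropy losses.

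### 1.2 Limitations of existing guarantees

Yu et al. (2026) proposed *predictive order determination* (POD) for such problems. Their Theorems 1–3 give a normal limit under the null, an underestimation bound, and consistency. The last two results are for squared loss.

These results have three limitations. First, the error bounds contain unquantified $o(1)$ terms. Second, the gap is held fixed, and the critical value for its estimate has order $n^{-1/2}$. Lundborg et al. (2024) explain why split-sample risk comparisons lose power below that scale. Third, the fitted regression must have error $o_{\mathbb P}(n^{-1/4})$. For an $s$-smooth link this calls for $s>d^*/2$. The verification of the conditions also uses separated eigenvalues, which are unavailable when the last direction is weak.

### 1.3 Our contributions

We keep the forward search of POD and change the statistic.

- **Finite-sample error bounds.** Theorems 1 and 2 cover arbitrary learners and representations. They replace the learning error by a *noiseless* approximation error, which is never larger and can be polynomially smaller. The same device extends the null limit of Yu et al. from $s>d^*/2$ to $s>d^*/4$.
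- **Recovery at vanishing gaps.** Theorem 3 gives a rate for any finite family of representations and every $s>0$. Theorem 4 treats unknown linear indices. For fixed $p$ and $s\ge d^*/4$, a gap of order $(\sqrt{\log n}/n)^{4s/(4s+d^*)}$ suffices. When $s=d^*=2$, this is $n^{-4/5}(\log n)^{2/5}$. It is below both the $n^{-1/2}$ scale of POD and the minimax excess prediction risk $n^{-2/3}$.
- **Optimality.** Theorem 5 shows that the rate in the abstract cannot be improved, including its logarithms and its dependence on $p$.

### 1.4 Related literature

Cross-validation (Xia et al., 2002), rank tests (Cook and Li, 2004) and the ladle estimator (Luo and Li, 2016) select the structural dimension with asymptotic guarantees. Stute and Zhu (2005) test the fit of single-index models. We know of no earlier minimax separation rate for $d$ against $d+1$ indices when the indices and the link are unknown under both hypotheses.

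The exponent $4s/(4s+d)$ goes back to Ingster (1993). Guerre and Lavergne (2005) obtain it for parametric nulls, and Comminges and Dalalyan (2013) give minimax tests for a *specified* index direction. The closest result is that of Lundborg et al. (2024), who attain the minimax rate for conditional mean independence given *specified* covariates, under regularity conditions on the design. Serdyukova (2026) studies the cost of an unknown orientation in pointwise estimation.

Our weights adapt the Hadamard-product correction of Rao (1970), used for least squares by Cattaneo et al. (2018). Kline et al. (2020) give a leave-out alternative. Those methods need conditions on leverage, which our ridge construction satisfies for every design. We also use the online form of the ridge objective (Zhdanov and Kalnishkan, 2013) and coarser smoothing in the tails of the design (Kohler et al., 2009). The lower bound follows Ingster's mixture method.

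### 1.5 Structure

Section 2 defines the procedure, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary Material.

**Notation.** Responses lie in a separable space $\mathbb Y=L_2(\mu)$, where $\mu$ is a probability measure. This covers scalars, vectors and Example 3. Euclidean norms and the norms of $\mathbb Y$ and $\mathbb Y^k$ are all written $\|\cdot\|$. For $u,v\in\mathbb Y^n$ and a matrix $A$, put $\langle u,Av\rangle=\sum_{i,j}A_{ij}\langle u_i,v_j\rangle$. The operator and Frobenius norms are $\|A\|_{\rm op}$ and $\|A\|_F$. Constants $c,C$ may change between occurrences and never depend on $n$, $p$ or $\alpha$.

## 2 Methodology

### 2.1 Predictiveness gaps

Let $Z=(R,X)$, where the latent part $R$ may be absent. We observe the components $(X_i,Y_i)$ of $n$ independent copies of $(Z,Y)$, with $\mathbb E\|Y\|^2<\infty$. Put $f(Z)=\mathbb E(Y\mid Z)$ and $\varepsilon=Y-f(Z)$. The *gap* of a representation $\varphi$ is
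$$\Delta(\varphi)=\inf_g\mathbb E\|Y-g(\varphi(X))\|^2-\mathbb E\|\varepsilon\|^2=\inf_g\mathbb E\|f(Z)-g(\varphi(X))\|^2 ,$$
where $g$ ranges over all measurable maps.

In Example 1, let $\Delta_d$ be the infimum of $\Delta(\varphi)$ over linear maps into $\mathbb R^d$. Then $\Delta_d$ is nonincreasing and vanishes for $d\ge d^*$. Yu et al. measure the gap along the first $d$ coordinates of an ordered oracle representation. The quantity $\Delta_d$ needs no ordering and is at most their gap.

### 2.2 Testing a candidate order

#### 2.2.1 Working models

A *working model of order $d$* is a pair $\theta=(m,\xi)$ of functions of one $d$-dimensional representation of $X$. The pilot predictor $m$ takes values in $\mathbb Y$. The feature map $\xi$ takes values in some $\mathbb R^k$ and is scaled so that $\|\xi(x)\|\le1/4$. Set $k_\theta=\min(k,n)$. Either function may be zero. Either may also be trained by any method on independent data, on which we then condition.

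The accuracy of $\theta$ is measured by
$$a(\theta)=\inf_{\beta\in\mathbb Y^k}\Big\{\mathbb E\|f(Z)-m(X)-\beta^\top\xi(X)\|^2+\|\beta\|^2/n\Big\}.$$
Its sample version, used only in the analysis, is
$$Q(\theta)=\frac1n\min_{\beta\in\mathbb Y^k}\Big\{\sum_{i=1}^n\|f(Z_i)-m(X_i)-\beta^\top\xi(X_i)\|^2+\|\beta\|^2\Big\}.$$
Neither quantity involves the noise, and $\mathbb EQ(\theta)\le a(\theta)\le\mathbb E\|f-m\|^2$.

#### 2.2.2 A calibrated risk estimate

Let $K_{ij}=\xi(X_i)^\top\xi(X_j)$ and $S=(I+K)^{-1/2}$. Choose $w\in\mathbb R^n$ to solve
$$\sum_{j=1}^nS_{ij}^2w_j=1\quad(i=1,\dots,n),\qquad\text{and put}\quad A=S\operatorname{diag}(w)S. \tag{1}$$
By Lemma A.1, the solution exists and is unique whenever all $K_{ii}\le1/8$. With $\mathbf Y-\mathbf m=(Y_i-m(X_i))_{i\le n}$, define
$$\widehat{\mathcal L}(\theta)=n^{-1}\langle\mathbf Y-\mathbf m,\,A(\mathbf Y-\mathbf m)\rangle .$$
When $\xi=0$, this is the held-out risk used by POD.

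To compare $\theta=(m,\xi)$ with a challenger $\theta'=(m',\xi')$, let $\theta\vee\theta'$ have pilot $m'$ and the stacked features $(\xi,\xi')$. These have squared norm at most $1/8$, so we may set
$$\widehat\psi(\theta,\theta')=\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta\vee\theta').$$
Both quadratic forms have unit diagonal by (1). Hence every term $\|\varepsilon_i\|^2$ cancels exactly, whatever the conditional variances are.

### 2.3 Sequential selection

We use either of two noise conditions, each with its own tail function $\omega$.

- **(C1)** (*Sub-Gaussian noise*) For $\mu$-almost every $t$ and all real $\lambda$, $\mathbb E\{e^{\lambda\varepsilon(t)}\mid Z\}\le e^{\lambda^2\sigma^2/2}$. Here $\omega(x)=e^{-x}$.
- **(C1′)** (*Bounded variance*) $\mathbb E(\|\varepsilon\|^2\mid Z)\le\sigma^2$. Here $\omega(x)=1/x$.

Condition (C1) implies (C1′). In Example 3, it holds with $\sigma=1/2$. Write
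$$\operatorname{pen}(k,x)=12\sigma^2(\sqrt{kx}+x)/n .$$

**Algorithm 1.**

*Input:* a level $\alpha\in(0,1)$; for $0\le d\le d_{\max}$, a finite nonempty set $\Theta_d$ of working models of order $d$ and a tolerance $\tau_d>0$.

1. Define $x_d$ by $\omega(x_d)=\alpha/(2^{d+2}|\Theta_d|)$.
2. For $d=0,1,\dots$, compute
$$\widehat T_d=\min_{\theta\in\Theta_d}\ \max_{d<d'\le d_{\max}}\ \max_{\theta'\in\Theta_{d'}}\big\{\widehat\psi(\theta,\theta')-\operatorname{pen}(k_{\theta'},x_{d'})\big\},$$
with $\widehat T_{d_{\max}}=-\infty$.

*Output:* $\widehat d=\min\{d:\widehat T_d\le2\tau_d\}$.

An order is thus rejected only when every model of that order loses to some challenger. The penalty involves the number of features of the challenger alone.

## 3 Theoretical results

### 3.1 Control of overestimation

**Proposition 1.** *Under (C1′), every working model satisfies*
$$\mathbb E\Big|\widehat{\mathcal L}(\theta)-\frac1n\sum_{i=1}^n\|\varepsilon_i\|^2\Big|\le3a(\theta)+\frac{9\sigma^2(1+\sqrt{k_\theta})}{n}.$$

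Yu et al. deduce their Theorem 1 from their expansion (A.1). For squared loss, that expansion says that a held-out risk equals $n^{-1}\sum_i\|\varepsilon_i\|^2+o_{\mathbb P}(n^{-1/2})$. Their null limit therefore holds for calibrated risks whenever $a(\theta)=o_{\mathbb P}(n^{-1/2})$ and $k_\theta=o(n)$, with no rate required of the pilot. Algorithm 1 itself needs no limit theorem.

**Theorem 1 (Overestimation bound).** *Under (C1) or (C1′), for every $n$ and every $D\le d_{\max}$,*
$$\Pr(\widehat d>D)\le\frac\alpha2+\Pr\Big\{\min_{\theta\in\Theta_D}Q(\theta)>\tau_D\Big\}\le\frac\alpha2+\min_{\theta\in\Theta_D}\frac{a(\theta)}{\tau_D}.$$

### 3.2 Control of underestimation

For $b>0$, define the truncated gap of a working model by
$$\Gamma_b(\theta)=\inf_\beta\mathbb E\min\big\{\|f(Z)-m(X)-\beta^\top\xi(X)\|^2,\ b^2\big\}.$$
Suppose $\|f\|\le L$ and $\theta$ is built on $\varphi$. Projecting $m+\beta^\top\xi$ onto the ball of radius $L$ shows that
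$$\Gamma_{2L}(\theta)\ge\Delta(\varphi). \tag{2}$$

**Theorem 2 (Underestimation bound).** *Assume (C1) or (C1′). Fix $1\le D\le d_{\max}$, $\theta'\in\Theta_D$, $b,u>0$ and $y\ge x_D$. With probability at least*
$$1-3\omega(y)\sum_{d<D}|\Theta_d|-\Pr\{Q(\theta')>u\},$$
*either $\widehat d\ge D$ or*
$$\min_{\theta\in\Theta_{\widehat d}}\Gamma_b(\theta)\le8\{\tau_{\widehat d}+u+\operatorname{pen}(k_{\theta'},y)\}+2b^2y/n .$$

No accuracy is required of the models of order below $D$.

**Corollary 1 (Consistency).** *Fix the distribution and $d_{\max}\ge d^*$. Take $\Theta_d=\{\theta_d\}$, trained on independent data, and a common tolerance $\tau=\tau(n)\to0$. Suppose $a(\theta_{d^*})=o_{\mathbb P}(\tau)$. Suppose also that, for some $c>0$ and all $d<d^*$, $\Pr\{\Gamma_1(\theta_d)\ge c\}\to1$. Let $\alpha_n\to0$, with $\log(1/\alpha_n)=o(n)$ under (C1) or $n\alpha_n\to\infty$ under (C1′). Then $\Pr(\widehat d=d^*)\to1$.*

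For squared loss, the learning conditions (C2) and (C2′) of Yu et al. imply both conditions on the $\theta_d$. It suffices to take their fitted rules as pilots, $\xi=0$ and $\tau=n^{-1/2}$.

### 3.3 Consistency with vanishing gaps

Let $\ell=\lceil s\rceil-1$. The Hölder class $\mathcal H_d(s,L)$ consists of maps $g:\mathbb R^d\to\mathbb Y$ whose partial derivatives of orders $0,\dots,\ell$ have norm at most $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. For $d=0$, it consists of the constants of norm at most $L$.

Fix an integer $r\ge1$, an upper bound on the smoothness to be exploited. For $d\ge1$ and $0\le j\le J$, tile
$$\mathcal D_j=[-2r(J-j+1),\,2r(J-j+1))^d$$
by half-open dyadic cubes $I$ of side $2^{-j}$, with lower corners $z_I$. Let $\xi_{d,J}(z)$ collect the features
$$\frac{1\{z\in I\}\,\{2^j(z-z_I)\}^\nu}{6r^{d/2}(J-j+1)} \tag{3}$$
over all such $j$ and $I$ and all multi-indices with $|\nu|\le r-1$. Then $\|\xi_{d,J}\|^2\le\pi^2/216<1/16$.

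Given finite sets $\Phi_d$ of representations with values in $\mathbb R^d$, take
$$\Theta_d=\{(0,\xi_{d,J}\circ\varphi):\varphi\in\Phi_d,\ J\ge0,\ 2^{Jd}\le n\},\qquad\Theta_0=\{(0,1/4)\}.$$
The set $\Phi_0$ contains only the constant map. Choose $1\ge\kappa_0\ge\kappa_1\ge\dots>0$ and $0\le\delta_0\le\delta_1\le\cdots$, and set
$$\tau_d=c_d\Big\{n^{-\kappa_d}+\delta_d^2+\frac{\log^{d+3}(en)+\log(e/\alpha)}{n}\Big\}. \tag{4}$$

- **(C2)** (*Adequacy of order $D$*) We have $\|f\|\le L$. For some $s\in(0,r]$, $g\in\mathcal H_D(s,L)$ and $\varphi^*\in\Phi_D$,
$$\mathbb E\|f(Z)-g(\varphi^*(X))\|^2\le\delta_D^2,\qquad\max_{j\le D}\mathbb Ee^{|\varphi^*_j(X)|}\le M .$$

**Theorem 3 (Smooth links).** *There are constants $c_d=c_d(r,L,M,\kappa_d)$ with the following property. Assume (C1), (C2) and $\kappa_DD\le2s$, and put*
$$H=\log(e/\alpha)+\log\log(en)+\log\sum_{d\le D}|\Phi_d| .$$
*Then $\Pr(\widehat d>D)\le\alpha$. Moreover, with probability at least $1-\alpha$, either $\widehat d\ge D$ or*
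$$\min_{\varphi\in\Phi_{\widehat d}}\Delta(\varphi)\le C\Big\{\Big(\frac H{n^2}\Big)^{2s/(4s+D)}+\frac Hn+n^{-\kappa_D}+\delta_D^2\Big\}. \tag{5}$$
*The constant $C$ depends only on $D,r,s,L,M,\sigma$ and $\kappa_0,\dots,\kappa_D$.*

*Remark 1.* In Example 2, let $\Phi_d$ contain only the map formed by the first $d$ coordinates of $\widehat\varphi$. Then $H$ has order $\log\log n$ for fixed $\alpha$, and the running time is polynomial in $n$. The representation error enters (5) only through $\delta_D^2$.

*Remark 2.* In the same setting, fix $d_{\max}$. At order $d$, stack the features of all orders $j\le d$, with depths satisfying $2^{Jj}\asymp n/\log n$, and divide by $\sqrt{d_{\max}+1}$. Suppose (C2) holds at $d^*$, with $s>d^*/4$ and $\delta_{d^*}=o(n^{-1/4})$. For $d\ge d^*$, Lemma A.4 gives $k_\theta=o(n)$ and $a(\theta)=o(n^{-1/2})$. Proposition 1 then yields the extension of the null limit announced in Section 1.3.

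### 3.4 Minimax optimality

Return to Example 1, with $1\le p\le n$. Let $\mathcal P_D$ be the set of laws that satisfy (C1) and
$$\sup_{\|v\|=1}\mathbb Ee^{|v^\top X|}\le M,\qquad f(X)=g(B^\top X),$$
for some $g\in\mathcal H_D(s,L)$ and some $B\in\mathbb R^{p\times D}$ with orthonormal columns. Define
$$H_*=p\log(en/p),\qquad\rho_D=(H_*/n^2)^{2s/(4s+D)}+H_*/n .$$

Take $d_{\max}=p$ and $\delta_d^2=2Md^2L^2p/n$. Let $\Phi_d$ consist of all maps $x\mapsto(v_1^\top x,\dots,v_d^\top x)$ whose vectors $v_j$ belong to a smallest $(p/n)^{1/\kappa_d}$-net of the unit sphere.

**Theorem 4 (Upper bound).** *Let $1\le D\le p\le n$, $0<s\le r$ and $e^{-2H_*}\le\alpha<1$. Use $\kappa_0=1$ and $\kappa_d=\min(1,2s/d)$. There is $C=C(D,r,s,L,M,\sigma)$ such that, for every law in $\mathcal P_D$,*
$$\Pr(\widehat d>D)\le\alpha,\qquad\Pr\{\Delta_{\widehat d}>C(\rho_D+n^{-2s/D})\}\le\alpha .$$
*If $s\ge D/4$, or more generally if $H_*\ge n^{1-4s/D}$, then*
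$$\Delta_{D-1}>2C\rho_D\quad\Longrightarrow\quad d^*=D\ \text{ and }\ \Pr(\widehat d=d^*)\ge1-2\alpha .$$
*For $s\ge D/2$, the same conclusions hold with $\kappa_d\equiv1$. That procedure depends on neither $s$ nor $D$.*

Since $H_*\ge\log(en)$, the level $\alpha=n^{-2}$ is allowed. Consistency therefore costs nothing in the rate.

**Theorem 5 (Lower bound).** *Fix $D\ge1$, $s,L>0$, $\sigma\ge1$, $M\ge3$ and $\epsilon\in(0,1)$. There is $c>0$ such that, whenever $D<p\le n$, some $P_0\in\mathcal P_{D-1}$ satisfies*
$$\inf_{\widetilde d}\Big[P_0(\widetilde d\ge D)+\sup_{P\in\mathcal P_D:\ \Delta_{D-1}\ge c\rho_D}P(\widetilde d<D)\Big]\ge1-\epsilon .$$
*The infimum is over all estimators based on $n$ observations. If $D\ge2$, then $\Delta_{D-2}\ge c$ under $P_0$. All the laws used have $X\sim\mathcal N(0,I_p)$ and $Y\in\{-1,1\}$.*

Together, Theorems 4 and 5 identify $\rho_{d^*}$ as the minimax gap for order determination when $s\ge d^*/4$. The lower bound also applies to the ordered gap of Yu et al., which is at least $\Delta_{D-1}$.

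## 4 Concluding remarks

The order can be recovered at gaps far below the error with which the regression function can be estimated. Calibration removes the squared noise terms from the risk comparison, and the remaining bias is a noiseless approximation error.

Several questions remain. When $H_*<n^{1-4s/D}$, which forces $s<D/4$, our upper bound is $n^{-2s/D}$ and need not match the lower bound. The search in Theorem 4 is polynomial in $n$ for fixed $p$, but exponential in $p$. The procedure uses upper bounds on $\sigma$, $L$ and $M$, and its constants have been neither optimized nor studied numerically. Finally, the order induced by 0–1 loss is not covered.

---

# Supplementary Material

Section A.1 proves four lemmas. The remaining sections prove the results in the order in which they were stated.

## A Proofs

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $K\succeq0$ have diagonal entries at most $1/8$.*

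*(i) System (1) has a unique solution, and $\frac67S^2\preceq A\preceq\frac87S^2$.*

*(ii) Let $K_0\preceq K_1$ be two such matrices, with $\operatorname{rank}(K_1-K_0)\le k$. Then $A_0-A_1$ has zero diagonal, $\|A_0-A_1\|_{\rm op}\le8/7$ and $\|A_0-A_1\|_F\le6\sqrt k$.*

*Proof.* (i) Let $W_{ij}=S_{ij}^2$. Jensen's inequality, applied to the spectral decomposition of $K$, gives $S_{ii}\ge(1+K_{ii})^{-1/2}$. So $W_{ii}\ge8/9$, while $\sum_jW_{ij}=(S^2)_{ii}\le1$. The symmetric matrix $I-W$ therefore has absolute row sums at most $2/9$. Hence $W^{-1}$ exists and has norm at most $9/7$ on both $\ell_\infty$ and $\ell_2$. Since $w-\mathbf1=W^{-1}(\mathbf1-W\mathbf1)$, we get $\|w-\mathbf1\|_\infty\le\frac97\cdot\frac19=\frac17$.

(ii) The first two claims follow from (1) and $0\preceq A_0,A_1\preceq\frac87I$. Operator monotonicity gives $S_0\succeq S_1$, so $\operatorname{tr}\{S_1(S_0-S_1)\}\ge0$. Consequently,
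$$\|S_0-S_1\|_F^2\le\operatorname{tr}(S_0^2-S_1^2)\le k .$$
The last step holds because $S_0^2-S_1^2=S_0^2(K_1-K_0)S_1^2$ has rank at most $k$ and eigenvalues in $[0,1]$.

Write $w_0,w_1$ for the two weight vectors, and let $F=S_0\operatorname{diag}(w_1)S_0-A_1$. Then $\|F\|_F\le2\cdot\frac87\sqrt k$ and
$$A_0-A_1=S_0\operatorname{diag}(w_0-w_1)S_0+F .$$
Taking diagonals gives $W_0(w_0-w_1)=-(F_{ii})_{i\le n}$, so $\|w_0-w_1\|\le\frac97\|F\|_F$. Thus $\|A_0-A_1\|_F\le\frac{16}7\|F\|_F\le6\sqrt k$. ∎

**Lemma A.2.** *Assume (C1) or (C1′), and condition on $Z_1,\dots,Z_n$. For $x>0$, each of the following inequalities fails with probability at most $2\omega(x)$:*
$$\widehat\psi(\theta,\theta')\le2Q(\theta)+\operatorname{pen}(k_{\theta'},x), \tag{A.1}$$
$$\widehat\psi(\theta,\theta')\ge\tfrac37Q(\theta)-2Q(\theta')-\operatorname{pen}(k_{\theta'},x). \tag{A.2}$$

*Proof.* Conditionally, the entries of $\boldsymbol\varepsilon=(\varepsilon_i)$ are independent and centered. Let $v\in\mathbb Y^n$, and let $U$ be symmetric with zero diagonal. We first show that each of
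$$\langle\boldsymbol\varepsilon,v\rangle\le\sigma\|v\|\sqrt{2x},\qquad\langle\boldsymbol\varepsilon,U\boldsymbol\varepsilon\rangle\le2\sigma^2(\|U\|_F\sqrt x+\|U\|_{\rm op}x) \tag{A.3}$$
fails with probability at most $\omega(x)$. Under (C1′), the second moments are at most $\sigma^2\|v\|^2$ and $2\sigma^4\|U\|_F^2$, so Chebyshev's inequality suffices.

Under (C1), put $c(t)=\{\sum_iv_i(t)^2\}^{1/2}$ and $\bar c=\int c\,d\mu\le\|v\|$. Jensen's inequality for the measure $c\,d\mu/\bar c$ gives $\mathbb Ee^{\lambda\langle\boldsymbol\varepsilon,v\rangle}\le e^{\lambda^2\sigma^2\bar c^2/2}$. This yields the first bound.

For fixed $t$, the form $\sum U_{ij}\varepsilon_i(t)\varepsilon_j(t)$ is affine in each variable. Replacing the variables one at a time by independent $\mathcal N(0,\sigma^2)$ variables can therefore only increase its moment generating function. Diagonalize $U$, and use $\operatorname{tr}U=0$ together with $-\frac12\log(1-2z)-z\le z^2/(1-2|z|)$. Jensen's inequality in $t$ then gives
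$$\log\mathbb Ee^{\lambda\langle\boldsymbol\varepsilon,U\boldsymbol\varepsilon\rangle}\le\frac{\lambda^2\sigma^4\|U\|_F^2}{1-2\lambda\sigma^2\|U\|_{\rm op}},\qquad0\le2\lambda\sigma^2\|U\|_{\rm op}<1 .$$
Chernoff's bound yields the second part of (A.3), as in Lemma 1 of Laurent and Massart (2000).

Now let $A_0,A_1$ be the matrices of $\theta$ and $\theta\vee\theta'$. Put $u_0=(f(Z_i)-m(X_i))_i$, $u_1=(f(Z_i)-m'(X_i))_i$ and $q_j=\langle u_j,A_ju_j\rangle$. Solving the ridge problem gives $nQ(\theta)=\langle u_0,S_0^2u_0\rangle$, and likewise for $\theta\vee\theta'$. Adding features cannot increase $Q$. So Lemma A.1 implies
$$\tfrac67nQ(\theta)\le q_0\le\tfrac87nQ(\theta),\qquad0\le q_1\le\tfrac87nQ(\theta'). \tag{A.4}$$

With $v=A_0u_0-A_1u_1$ and $U=A_0-A_1$,
$$n\widehat\psi=q_0-q_1+2\langle\boldsymbol\varepsilon,v\rangle+\langle\boldsymbol\varepsilon,U\boldsymbol\varepsilon\rangle .$$
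Here $\|v\|^2\le\frac{16}7(q_0+q_1)$, so $2\sigma\|v\|\sqrt{2x}\le\frac12(q_0+q_1)+\frac{64}7\sigma^2x$. Apply (A.3) to $\pm(v,U)$ and use Lemma A.1(ii). For either sign, with probability at least $1-2\omega(x)$,
$$\pm(n\widehat\psi-q_0+q_1)\le\tfrac12(q_0+q_1)+n\operatorname{pen}(k_{\theta'},x).$$
Combining this with (A.4) proves both claims. ∎

**Lemma A.3.** *Let $b,x>0$.*

*(i) With probability at least $1-e^{-x}$, $Q(\theta)\ge\frac7{12}\Gamma_b(\theta)-b^2x/n$.*

*(ii) If $\|f-m-\beta^\top\xi\|\le b$ almost surely, then with probability at least $1-e^{-x}$,*
$$Q(\theta)\le2\mathbb E\|f-m-\beta^\top\xi\|^2+(\|\beta\|^2+b^2x)/n .$$

*Proof.* (i) Write $u_i=f(Z_i)-m(X_i)$ and $\xi_i=\xi(X_i)$. Let $\beta_i$ minimize
$$F_i(\beta)=\|\beta\|^2+\sum_{j\le i}\|u_j-\beta^\top\xi_j\|^2 .$$
Strong convexity gives $F_{i-1}(\beta)\ge\min F_{i-1}+\|\beta-\beta_{i-1}\|^2$. Add $\|u_i-\beta^\top\xi_i\|^2$ to both sides and minimize over $\beta$. This gives
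$$\min F_i\ge\min F_{i-1}+\frac{\|u_i-\beta_{i-1}^\top\xi_i\|^2}{1+\|\xi_i\|^2}.$$
Hence $nQ(\theta)\ge\frac{16}{17}\sum_iV_i$, where $V_i=\min\{\|u_i-\beta_{i-1}^\top\xi_i\|^2,b^2\}$.

The coefficient $\beta_{i-1}$ depends only on $Z_1,\dots,Z_{i-1}$. Given these, $V_i$ has mean at least $\Gamma_b(\theta)$. Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$, iterated conditioning yields
$$\mathbb E\exp\Big(-\sum_iV_i/b^2\Big)\le\exp\{-(1-e^{-1})n\Gamma_b(\theta)/b^2\}.$$
Markov's inequality and $\frac{16}{17}(1-e^{-1})>\frac7{12}$ prove (i).

(ii) Evaluate the objective at $\beta$ and apply Chernoff's bound, using $e^z\le1+2z$ on $[0,1]$. ∎

**Lemma A.4.** *Let $d\ge1$, $0<s'\le s\le r$ and $g\in\mathcal H_d(s,L)$. Let $V$ be a random vector in $\mathbb R^d$ with $\max_j\mathbb Ee^{|V_j|}\le M$. The map $\xi_{d,J}$ has at most $C2^{Jd}$ coordinates. Moreover, some $\beta$ satisfies $\sup_z\|\beta^\top\xi_{d,J}(z)\|\le C$ and*
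$$\mathbb E\|g(V)-\beta^\top\xi_{d,J}(V)\|^2\le C4^{-Js'},\qquad\|\beta\|^2\le C\{2^{Jd}4^{-Js'}+(J+1)^{d+3}\}.$$
*Here $C$ depends only on $d,r,L,M,s'$.*

*Proof.* Level $j$ has $\{4r(J-j+1)\}^d2^{jd}$ cubes, each carrying at most $r^d$ features. Summing over $j$ gives the count.

For a cube $I$ of level $j$, let $p_I$ be the Taylor polynomial of $g$ at $z_I$ of degree $\lceil s\rceil-1$. Then $\|g-p_I\|\le C2^{-js'}$ on $I$. Let $I^+$ be the parent of $I$, with $p_{I^+}=0$ at level zero. It follows that $\|p_I-p_{I^+}\|\le C2^{-js'}$ on $I$. By equivalence of norms on polynomials of bounded degree, the coefficients of $p_I-p_{I^+}$ in the variables $2^j(z-z_I)$ obey the same bound.

Choose $\beta$ so that the features on each cube $I$ represent $1_I(p_I-p_{I^+})$. By (3),
$$\|\beta\|^2\le C\sum_{j=0}^J(J-j+1)^{d+2}\,2^{j(d-2s')} .$$
This is at most $C2^{J(d-2s')}$ if $d>2s'$, and at most $C(J+1)^{d+3}$ otherwise.

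The regions $\mathcal D_j$ decrease in $j$. Let $j(z)$ be the last level whose region contains $z$, with $j(z)=-1$ outside $\mathcal D_0$. The sum $\beta^\top\xi_{d,J}(z)$ telescopes to the Taylor polynomial of level $j(z)$, or to zero. So it is bounded, and its error is at most $C2^{-j(z)s'}$. Markov's inequality gives $\Pr\{j(V)=j\}\le dMe^{-2r(J-j)}$. The mean squared error is therefore at most
$$C4^{-Js'}\sum_{i\ge0}(4/e^2)^{ri}\le C4^{-Js'} .\qquad∎$$

### A.2 Proof of Proposition 1

Put $u=(f(Z_i)-m(X_i))_i$ and $q=\langle u,Au\rangle$. Then
$$n\widehat{\mathcal L}(\theta)-\|\boldsymbol\varepsilon\|^2=q+2\langle\boldsymbol\varepsilon,Au\rangle+\langle\boldsymbol\varepsilon,(A-I)\boldsymbol\varepsilon\rangle .$$
Given the $Z_i$, the second term has absolute mean at most $2\sigma(8q/7)^{1/2}\le q+\frac87\sigma^2$. By Lemma A.1(ii) with $K_0=0$, the third has absolute mean at most $6\sigma^2\sqrt{2k_\theta}$. Finally, (A.4) gives $\mathbb Eq\le\frac87na(\theta)$. Adding these bounds proves the claim. ∎

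### A.3 Proof of Theorem 1

Condition on the $Z_i$, and let $\theta$ minimize $Q$ over $\Theta_D$. Apply (A.1) to every challenger of order $d'>D$, with $x=x_{d'}$. The total failure probability is at most
$$\sum_{d'\ge1}2|\Theta_{d'}|\,\omega(x_{d'})\le\alpha/2 .$$
Outside this event, $\widehat T_D\le2Q(\theta)$, so $Q(\theta)\le\tau_D$ implies $\widehat d\le D$. This proves the first inequality. The second follows from Markov's inequality and $\mathbb EQ\le a$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Apply (A.2) and Lemma A.3(i), both with $x=y$, to every model of order below $D$. Also require $Q(\theta')\le u$. Since $e^{-y}\le\omega(y)$, all these bounds hold with the stated probability. As $y\ge x_D$, they give, for every $d<D$,
$$\widehat T_d\ge\tfrac14\min_{\theta\in\Theta_d}\Gamma_b(\theta)-\tfrac37b^2y/n-2u-2\operatorname{pen}(k_{\theta'},y).$$
If $\widehat d<D$, combine this with $\widehat T_{\widehat d}\le2\tau_{\widehat d}$ to obtain Theorem 2.

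For the corollary, apply both theorems conditionally on the training data and use bounded convergence. Theorem 1 gives $\Pr(\widehat d>d^*)\to0$. If $d^*\ge1$, use Theorem 2 with $D=d^*$, $b=1$, $u=\tau$ and $y=x_{d^*}$. Its failure probability tends to zero. Its bound also tends to zero, because $y=o(n)$ and $k_{\theta'}\le n$. Hence $\Pr(\widehat d<d^*)\to0$. ∎

### A.5 Proof of Theorem 3

Let $D\ge1$, and write $\theta_J=(0,\xi_{D,J}\circ\varphi^*)$ for $2^{JD}\le n$. Fix such a $J$ and $s'\in(0,s]$. By (C2) and Lemmas A.3(ii) and A.4, with probability at least $1-\alpha/2$,
$$Q(\theta_J)\le C\Big\{4^{-Js'}+\delta_D^2+\frac{\log^{D+3}(en)+\log(e/\alpha)}n\Big\}, \tag{A.5}$$
where $C=C(D,r,L,M,s')$.

*Overestimation.* Take the largest admissible $J$ and $s'=\kappa_DD/2$. Then $4^{-Js'}\le4^rn^{-\kappa_D}$. For a suitable $c_D$, the right side of (A.5) is at most $\tau_D$, and Theorem 1 applies. If $D=0$, Lemma A.3(ii) with $\beta=4g$ gives the same conclusion.

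*Underestimation.* There is nothing to prove if $D=0$. We may also assume $H\le n$, since $\Delta(\varphi)\le L^2$. Put $\rho=(H/n^2)^{2s/(4s+D)}$, and let $J\ge0$ be the largest integer with
$$2^{JD}\le\min\{n,\ (n^2/H)^{D/(4s+D)}\}.$$
Then
$$4^{-Js}\le4^s(\rho+n^{-\kappa_D}),\qquad\sqrt{k_{\theta_J}H}/n\le C\rho .$$

Since $|\Theta_d|\le2|\Phi_d|\log(en)$, we can choose $y=CH$ so that $y\ge x_D$ and $3e^{-y}\sum_{d<D}|\Theta_d|\le\alpha/2$. Apply Theorem 2 with $\theta'=\theta_J$ and $b=2L$. For $u$, take the right side of (A.5) with $s'=s$. The failure probability is at most $\alpha$.

Because $H\ge1$, we have $\log^{D+3}(en)/n\le C\rho$. Thus $u$, $\operatorname{pen}(k_{\theta'},y)$, $y/n$ and all $\tau_d$ with $d<D$ are bounded by the right side of (5). Inequality (2) completes the proof. ∎

### A.6 Proof of Theorem 4

Both choices of $(\kappa_d)$ satisfy $\kappa_DD\le2s$ in their stated ranges. Let $\eta=(p/n)^{1/\kappa_D}$. Form $\widetilde B$ by replacing each column of $B$ by a net point within distance $\eta$. Since $z^2\le2e^{|z|}$,
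$$\mathbb E\|(B-\widetilde B)^\top X\|^2\le2MD\eta^2 .$$
Also $\|g(z)-g(z')\|\le\sqrt D\,L\|z-z'\|^{\min(s,1)}$, and $2\min(s,1)\ge\kappa_D$. Jensen's inequality now gives
$$\mathbb E\|g(B^\top X)-g(\widetilde B^\top X)\|^2\le2MD^2L^2\eta^{\kappa_D}=\delta_D^2 .$$
So (C2) holds with $\varphi^*(x)=\widetilde B^\top x$.

A smallest $\eta$-net of the sphere has at most $(3/\eta)^p$ points. Hence $\log|\Phi_d|\le CH_*$ for $d\le D$. Since $H_*\ge\log(en)$ and $\alpha\ge e^{-2H_*}$, it follows that $H\le CH_*$. Furthermore, $\Delta_d\le\min_{\varphi\in\Phi_d}\Delta(\varphi)$, and $\Delta_d=0$ for $d\ge D$. Theorem 3 therefore gives both probability bounds.

Finally, $H_*\ge n^{1-4s/D}$ is equivalent to $n^{-2s/D}\le(H_*/n^2)^{2s/(4s+D)}$. The recovery statement then follows from the monotonicity of $\Delta_d$. ∎

### A.7 Proof of Theorem 5

Put $d=D-1$ and $p'=p-d\ge\max(2,p/D)$. Let $\bar\rho\le1$ be the larger of the two terms of $\rho_D$. For a constant $\Lambda\ge1$, chosen at the end, set
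$$N=\lceil\Lambda\bar\rho^{-1/(2s)}\rceil,\qquad h=1/(24N),\qquad k=N^D .$$
The constants $c,C$ in this proof do not depend on $\Lambda$.

*Step 1: construction.* Write $z=(z^\circ,t)\in\mathbb R^d\times\mathbb R$ and $X=(X^\circ,X')\sim\mathcal N(0,I_{d+p'})$. Choose a smooth, compactly supported $f_0$ that equals $c_1\|z^\circ\|^2$ on $[-1,1]^d$. By scaling, take $c_1>0$ so small that $f_0\in\mathcal H_d(s,L/2)$ and $|f_0|\le1/2$. If $d=0$, put $f_0=0$.

Let $\Psi$ be smooth, nonzero and supported in the open unit ball of $\mathbb R^D$. Then $\psi=\partial_t^2\Psi$ is also nonzero. Divide $[0,1]^D$ into $k$ equal cubes with centers $z_j$. For $\zeta\in\{-1,1\}^k$, define
$$\psi_j(z)=e^{t^2/2}\psi\{(z-z_j)/h\},\qquad g_\zeta=c_2h^s\sum_j\zeta_j\psi_j .$$
The supports are disjoint, so derivatives of $g_\zeta$ of order $l\le\lceil s\rceil$ are bounded by $Cc_2h^{s-l}$. For small $c_2$, this gives $g_\zeta\in\mathcal H_D(s,L/2)$ and $|g_\zeta|\le1/2$.

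Under $P_0$, let $Y\in\{-1,1\}$ have conditional mean $f_0(X^\circ)$. For a unit vector $v\in\mathbb R^{p'}$, let $P_{\zeta,v}$ have conditional mean $f_0(X^\circ)+g_\zeta(X^\circ,v^\top X')$. Hoeffding's lemma and $\mathbb Ee^{|X_1|}<3$ show that $P_0\in\mathcal P_{D-1}$ and $P_{\zeta,v}\in\mathcal P_D$.

*Step 2: the gaps.* Write $(X^\circ,v^\top X')=V^\top X$, and let $G=f_0+g_\zeta$. For any $B\in\mathbb R^{p\times d}$, there is a unit vector $w\in\mathbb R^D$ with $B^\top Vw=0$. Thus $B^\top X$ is a function of the projection of $X$ orthogonal to $Vw$. Since $X$ is standard normal, the conditional mean of $G(V^\top X)$ given that projection is $F(V^\top X)$, where $F$ is constant on lines parallel to $w$. The normal density is bounded below on the unit cube. So the gap of $B^\top X$ is at least $c\int_{[0,1]^D}(G-F)^2$.

Take $z$ in the support of $g_\zeta$. For $i=1,2,3$, the point $z+3ihw$ is at distance between $2h$ and $10h$ from the center of the cube containing $z$. It therefore lies in that cube and outside the support of $g_\zeta$. Third differences along $w$ annihilate both $F$ and the quadratic $f_0$. Hence
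$$g_\zeta(z)=\sum_{i=0}^3(-1)^i\binom3i(G-F)(z+3ihw).$$
Cauchy–Schwarz and integration give $\int g_\zeta^2\le80\int_{[0,1]^D}(G-F)^2$. Since $B$ was arbitrary,
$$\Delta_{D-1}\ge ch^{2s}\ge c\Lambda^{-2s}\rho_D\quad\text{under every }P_{\zeta,v}. \tag{A.6}$$

If $d\ge1$, apply the same argument to $f_0$ in dimension $d$. Its second difference with step $w/4$ equals $c_1/8$ on $[-1/2,1/2]^d$. This gives $\Delta_{D-2}\ge c$ under $P_0$.

*Step 3: the second moment.* Let $\bar P$ be the average of $P_{\zeta,v}^{\otimes n}$ over independent uniform $\zeta$ and $v$. For two directions $v,v'$, define the $k\times k$ matrix
$$\Omega_{jl}=\mathbb E\,\frac{\psi_j(X^\circ,v^\top X')\,\psi_l(X^\circ,v'^\top X')}{1-f_0(X^\circ)^2}.$$
Summing over $Y=\pm1$ shows that the product of the two single-observation likelihood ratios has $P_0$-mean $1+c_2^2h^{2s}\zeta^\top\Omega\zeta'$. With $\lambda=nc_2^2h^{2s}$, it follows that
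$$1+\chi^2(\bar P,P_0^{\otimes n})\le\mathbb E_{v,v',\zeta,\zeta'}\exp(\lambda\zeta^\top\Omega\zeta'). \tag{A.7}$$

*Step 4: decorrelation of directions.* Disjointness of supports and Cauchy–Schwarz give $\|\Omega\|_{\rm op}\le Ch^D$.

Now let $\gamma=v^\top v'\in(-1,1)$. The joint density of $(v^\top X',v'^\top X')$, multiplied by $e^{(t^2+t'^2)/2}$, is
$$m_\gamma(t,t')=\frac{e^{t'^2/2}e^{-u^2/2}}{2\pi\sqrt{1-\gamma^2}},\qquad u=\frac{t'-\gamma t}{\sqrt{1-\gamma^2}}.$$
Because $(u^2-1)e^{-u^2/2}$ is bounded, we have $|\partial_t^2m_\gamma|\le C\gamma^2(1-\gamma^2)^{-3/2}$ for $t'\in[0,1]$. Also $\psi\{(z-z_j)/h\}=h^2\partial_t^2[\Psi\{(z-z_j)/h\}]$. Integrating by parts twice in $t$ gives
$$|\Omega_{jl}|\le Ch^{d+4}\gamma^2(1-\gamma^2)^{-3/2}.$$

An entry vanishes unless $z_j^\circ=z_l^\circ$. So each row and column has at most $N\le1/h$ nonzero entries. Combining the two bounds on $\Omega$, we obtain
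$$\|\Omega\|_{\rm op}\le\frac{C\eta(\gamma)}k,\qquad\eta(\gamma)=\begin{cases}h^{1/2}\gamma^2,&1-\gamma^2\ge h,\\1,&1-\gamma^2<h.\end{cases} \tag{A.8}$$

*Step 5: averaging over signs.* The average over $\zeta,\zeta'$ in (A.7) is at most $\exp(\lambda k\|\Omega\|_{\rm op})$. By $\cosh z\le e^{z^2/2}$, it is also at most $\exp(\lambda^2k\|\Omega\|_{\rm op}^2/2)$. Since $\eta\le1$, (A.8) bounds it by
$$\exp\{C\eta(\gamma)\min(\lambda,\lambda^2/k)\}.$$

We have $\lambda\le C\Lambda^{-2s}n\bar\rho$ and $k\ge\bar\rho^{-D/(2s)}$. By the definition of $\bar\rho$, either $n\bar\rho=H_*$ or $n^2\bar\rho^{2+D/(2s)}=H_*$. In both cases,
$$\min(\lambda,\lambda^2/k)\le C\Lambda^{-2s}H_* .$$

Next, $\bar\rho\le(H_*/n)^{2s/(4s+D)}$ and $H_*/n\le2\sqrt{p/n}$. Therefore
$$\log(1/h)\ge\log12+\frac{\log(n/p)}{8s+2D},$$
which gives $H_*\le Cp'\log(1/h)$. With $\iota=C\Lambda^{-2s}$, the right side of (A.7) is thus at most $\mathbb E\exp\{\iota p'\log(1/h)\eta(\gamma)\}$.

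*Step 6: averaging over directions.* Take $\Lambda$ large enough that $\iota\le1/8$. For each integer $j\ge1$,
$$\mathbb E\gamma^{2j}=\frac{(2j-1)!!}{p'(p'+2)\cdots(p'+2j-2)} .$$
Hence $\mathbb Ee^{\iota p'\gamma^2}\le(1-2\iota)^{-1/2}$.

Moreover, $1-\gamma^2$ has the $\operatorname{Beta}(\frac{p'-1}2,\frac12)$ law, which stochastically dominates $\operatorname{Beta}(\frac{p'-1}2,1)$. So
$$\Pr(1-\gamma^2<h)\le h^{(p'-1)/2}\le h^{p'/4}.$$
Split the expectation according to the two cases in (A.8), and use $h^{1/2}\log(1/h)\le1$. This yields
$$1+\chi^2(\bar P,P_0^{\otimes n})\le(1-2\iota)^{-1/2}+h^{p'/4-\iota p'}\le(1-2\iota)^{-1/2}+\Lambda^{-1/4}.$$

Fix $\Lambda$ so that $\chi^2\le4\epsilon^2$. This choice is independent of $n$ and $p$. The total variation distance between $\bar P$ and $P_0^{\otimes n}$ is then at most $\epsilon$. Every estimator therefore satisfies
$$P_0^{\otimes n}(\widetilde d\ge D)+\bar P(\widetilde d<D)\ge1-\epsilon .$$
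Together with (A.6), this proves the theorem. ∎
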